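# Choosing the signs in sparsely-spread CDMA – a density criterion for random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spreading code consists of a pattern, which assigns users to chips, and a sign for each occupied position. We ask how much can be gained or lost by choosing the signs, with unlimited computation, after a random pattern has been drawn. We treat uniform binary inputs, Gaussian noise and the irregular, partly regular and regular ensembles, in the large system limit at any fixed load and noise level. If the fraction of occupied positions tends to zero, however slowly, then with high probability all choices of signs have asymptotically the same spectral efficiency. Their optimal bit error rates also agree, after averaging over an arbitrarily small fraction of bits disclosed to the receiver. If the fraction of occupied positions has a positive limit, some choices have strictly higher spectral efficiency than random signs and others strictly lower.

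## 1. Background

In Code Division Multiple Access (CDMA) the receiver separates users by means of their signatures. When every user occupies every chip with equal amplitude, code design is entirely a matter of choosing signs. Hadamard signs can remove interference, constant signs make users indistinguishable, and random signs give the intermediate performance calculated by Tanaka [1].

Sparse codes, in which each user occupies few chips, were analysed by Yoshida and Tanaka [2], Montanari and Tse [3], and Raymond and Saad [4]. The last authors compared three ensembles of patterns under random signs (BPSK) and found a regime in which two solutions coexist. They also remarked that a sparse code remains decodable when all its signs are positive. In a sequel [5] they argued that this unmodulated code is equivalent to BPSK, using replica symmetry and a further symmetry ansatz tested numerically.

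These are two among exponentially many choices, and neither makes use of the pattern. In this paper we ask about all the others. Can a designer who has seen the pattern do better, or an adversary do worse? How dense must the pattern be before they can?

On a tree, signs can be removed by relabelling bits and chips. For Gaussian inputs and bounded connectivity this is enough, because the spectral efficiency depends only on a locally determined spectrum. Accordingly the formula of Zaidel, Shental and Shamai [6] for regular codes allows arbitrary phases. For binary inputs the argument is insufficient, since local equivalence does not decide which of two coexisting solutions dominates. A ferromagnet and a spin glass on the same random graph are locally equivalent too, yet their low temperature free energies differ. Moreover, a pattern with $N$ chips and connectivity $N/\ln N$ has no tree structure to exploit.

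The rigorous results we know for discrete inputs concern independently drawn signs or weights. They include the large connectivity analyses [3, 7], universality theorems obtained by interpolation and by the Lindeberg method [8, 9], and a variational formula for random factor graphs under a convexity hypothesis [10]. None controls the best or worst signs on a given pattern. That requires excluding deviations of probability $e^{-MNL}$ for every constant $M$, where $NL$ is the number of signs.

We prove such a bound whenever the density of the pattern tends to zero. All signs are then equivalent, at every load and noise level including the coexistence regime. The equality of spectral efficiencies proposed in [5] is a special case. We also prove that at any positive density designed signs strictly outperform random ones. The location of this boundary was suggested by Augeri's work on large deviations of sparse random matrix spectra [11].

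Section 2 defines the model and ensembles. Section 3 develops estimates for the addition of a single chip. The theorems are stated and proved in section 4, and section 5 discusses their scope.

## 2. The model

There are $K$ users and $N$ chips, with load $K/N\in[1/\alpha_0,\alpha_0]$ for a fixed $\alpha_0$. A *pattern* is a matrix $G\in\{0,1\}^{N\times K}$. A *modulation* of $G$ is any matrix
$$S_{\mu k}=G_{\mu k}\,\xi_{\mu k}/\sqrt L,\qquad \xi_{\mu k}\in\{-1,1\},$$
where $L\in[1,K]$ is the mean chip connectivity. The *density* is $p=L/K$. The receiver knows $S$ and observes
$$y=Sb+\sigma\omega ,$$
with $b$ uniform on $\{-1,1\}^K$, $\omega$ standard Gaussian and $\sigma>0$ fixed. The spectral efficiency, in nats, is $\nu(S)=I(b;y)/N$.

We write $\nu_{\max}(G)$, $\nu_{\min}(G)$ and $\bar\nu(G)$ for the maximum, minimum and mean of $\nu$ over the modulations of $G$. Thus $\bar\nu$ is the BPSK value. The value for $\xi\equiv1$ is $\nu_+(G)$. Unnumbered constants $c$ depend only on $\alpha_0$ and $\sigma$.

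We use four standard facts.

**(F1)** An additional chip with row $\theta$ increases the information by at most $\frac12\ln(1+|\theta|^2/\sigma^2)$. This remains true in the presence of side information on $b$.

**(F2)** For any law of $b$ on the cube, $I(b;y)$ is a concave function of $\Gamma=S^TS$ with gradient $V/(2\sigma^2)$, where $V=\mathbb E\,\mathrm{Cov}(b\mid y)$ [12, 13].

For uniform $b$ we have $0\preceq V\preceq 1$. Also $\mathrm{tr}(SVS^T)\le N\sigma^2$, since $y$ is an estimator of $Sb$. The gradient $SV/\sigma^2$ with respect to $S$ therefore has Frobenius norm at most $\sqrt N/\sigma$, and
$$|\nu(S)-\nu(S')|\le \|S-S'\|_F/(\sigma\sqrt N).\tag{1}$$

**(F3)** For a real variable $U$ and independent standard Gaussian $\omega_0$,
$$I(U;U+\sqrt s\,\omega_0)\ge \frac{\mathrm{Var}\,U}{2s}-\frac{\mathbb EU^4}{4s^2}.$$
Indeed, as a function of $1/s$, the information has first derivative $\frac12\mathbb E\,\mathrm{Var}(U\mid\cdot)$ and second derivative $-\frac12\mathbb E[\mathrm{Var}(U\mid\cdot)^2]$ [14].

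**(F4)** Let $I_B(x)=I(b_1;\sqrt x\,b_1+\omega_0)$. If $S$ has independent $\mathcal N(0,1/K)$ entries and $K/N\to\alpha$, then $\mathbb E\nu(S)\to\nu_T(1/\sigma^2)$, where
$$\nu_T(x)=\min_{0<\eta\le1}\Big\{\alpha I_B(\eta x/\alpha)+\tfrac12(\eta-1-\ln\eta)\Big\}.$$
This is Tanaka's formula, proved in [15, 16]. The function $\nu_T$ is strictly increasing because $I_B$ is. Also $\nu_T(x)<\alpha I_B(x/\alpha)$ for $x>0$, because the bracket has positive derivative at $\eta=1$.

### 2.1. Code Ensembles

The ensembles are those of [4], with $L$ allowed to depend on $N$. In the *irregular* ensemble the entries of $G$ are independent with mean $p$. The *partly regular* ensemble is obtained by conditioning every column to have weight $C=pN$. The *regular* ensemble is obtained by also conditioning every row to have weight $L$. Prescribed weights are assumed to be integers.

**Lemma 1.** *(a) Each conditioning event has probability at least $e^{-cN\ln 2L}$ in the irregular ensemble.*

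*(b) Let $L\to\infty$ and let $f$ be $\nu_{\max}$, $\bar\nu$ or $\nu_+$. In each ensemble $f(G)-\mathbb E_{\rm irr}f\to0$ in probability, where $\mathbb E_{\rm irr}$ is the irregular average.*

*Proof.* (a) A binomial variable with integer mean $n\ge1$ has its mode at $n$, and is below $2n$ with probability at least $1/2$. It therefore equals $n$ with probability at least $1/(4n)$. This gives $(4C)^{-K}$ in the partly regular case.

In the regular case, the total weight is $NL$ with probability at least $1/(4NL)$, and all patterns of that weight are equally likely. Their row and column weights take at most $(e(L+1))^N(e(C+1))^K$ values. It suffices to show that constant weights are the most frequent value.

Suppose one row is heavier than another by at least two. Fix the other rows and all column weights. Of the $n$ columns meeting exactly one of the two rows, the heavier takes $j\ge n/2+1$. Since $\binom nj\le\binom n{j-1}$, moving a unit of weight to the lighter row cannot decrease the count. The same holds for columns, and repetition leads to constant weights.

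(b) Let $\mathcal A$ have irregular probability $e^{-\Lambda}$. Generate an irregular $G$, and a $G'$ conditioned on $\mathcal A$, entry by entry from common uniform variables. Let $q_j$ be the conditional probability that entry $j$ of $G'$ is one, given its predecessors. The chain rule for relative entropy, which dominates squared Hellinger distance, gives $\sum_j\mathbb E(\sqrt{q_j}-\sqrt p)^2\le\Lambda$. By Cauchy–Schwarz the Hamming distance satisfies
$$\mathbb E\,d_H(G,G')=\sum_j\mathbb E|q_j-p|\le\Lambda+2\sqrt{NL\Lambda}.$$
By (1), $|f(G)-f(G')|\le\sigma^{-1}\sqrt{d_H/(NL)}$.

Now take $\mathcal A$ to be the ensemble constraint intersected with $\{f>\mathbb E_{\rm irr}f+\epsilon\}$. If the latter event had ensemble probability bounded below along a subsequence, (a) would give $\Lambda=o(NL)$. Then $\mathbb Ef(G')-\mathbb Ef(G)\to0$, a contradiction. The lower tail is identical. ∎

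## 3. Methodology

We study one chip added to a fixed *background* $S_0$. This is any matrix with $K$ columns, at most $N$ rows and entries in $[-1,1]$. All estimates are uniform in $S_0$, which will allow the earlier signs to be adversarial.

### 3.1. Side Information

Besides $y=S_0b+\sigma\omega$, the receiver may be given $v_k=b_kz_k$, where the $z_k$ are independent with an arbitrary common law on $\{-1,0,1,2\}$. The value $0$ gives no information, $\pm1$ a noisy look at the bit, and $2$ the bit itself. Only section 4.2 needs $z\not\equiv0$.

We also use Montanari's perturbation by disclosed bits [17]. Each user has an independent exponential clock of rate one, and $R_u$ lists the indices and bits of the users whose clocks have rung by time $u$. Then
$$0\le I(b;y\mid v)-I(b;y\mid v,R_u)\le uK.\tag{2}$$
Put $O_u=(y,v,R_u)$, $m_k=\mathbb E[b_k\mid O_u]$ and $e(u)=\sum_kH(b_k\mid O_u)$. The function $e$ is non-increasing with values in $[0,K]$, so for $x,\delta>0$
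$$\int_0^\delta[e(u)-e(u+x)]\,du\le xK.\tag{3}$$
Consequently
$$\rho(u):=\frac2K\big[e(u)-e(u+K^{-1/6})\big]+2K^{-1/6}\quad\text{satisfies}\quad\frac1\delta\int_0^\delta\rho\,du\le2K^{-1/6}\Big(1+\frac1\delta\Big).\tag{4}$$
Where $\rho$ is small, no short message improves the estimates appreciably.

**Lemma 2.** *Let $D$ be any discrete variable, jointly distributed with $(b,O_u)$, such that $H(D)\le K^{2/3}$. Then*
$$\frac1K\sum_k\mathbb E\big(\mathbb E[b_k\mid O_u,D]-m_k\big)^2\le\rho(u).$$

*Proof.* Let $R'_s$ be a disclosure made with fresh clocks. For $W=O_u$ or $W=(O_u,D)$, each bit is disclosed at rate one, so
$$\frac{d}{ds}H(b\mid W,R'_s)=-\sum_kH(b_k\mid W,R'_s).$$
Subtracting the two identities and integrating gives
$$\int_0^x\sum_kI(b_k;D\mid O_u,R'_s)\,ds\le I(b;D\mid O_u)\le H(D).$$
Also $I(b_k;D\mid O_u)\le I(b_k;R'_s\mid O_u)+I(b_k;D\mid O_u,R'_s)$. Summed over $k$, the first term on the right is $e(u)-e(u+s)$. Averaging over $s\in[0,x]$ yields
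$$\sum_kI(b_k;D\mid O_u)\le e(u)-e(u+x)+H(D)/x.$$
Take $x=K^{-1/6}$ and apply Pinsker's inequality. ∎

### 3.2. Decorrelation of Replicas

Let $b^1,\dots,b^r$ be *replicas*, that is, independent samples from the posterior given $O_u$. Expectations are over $O_u$ and the replicas. For complex variables we write $\mathrm{Cov}(Z,Y)=\mathbb EZY-\mathbb EZ\,\mathbb EY$.

The next lemma is a form of the strong replica symmetry of Barbier and Panchenko [18]. We need it for a fixed matrix, without exchangeability of users, and under a perturbation that preserves the symmetry $b\to-b$. We therefore give a different proof.

It uses Marton's inequality [19]: if $P$ is a product of $n$ probability measures, any law $Q$ can be coupled with $P$ at mean Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$.

**Lemma 3.** *Let $K$ exceed a constant depending on $\alpha_0$ and $\sigma$. For every complex random variable $Z$ and function $\psi$, both of modulus at most one,*
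$$\frac1K\sum_k\big|\mathrm{Cov}\big(Z,\psi(b^1_k,\dots,b^r_k)\big)\big|\le2^{r+1}\rho(u)^{1/4}.$$

*Proof.* Fix a user $l$ and an integer $1\le n\le r$. We have
$$\mathrm{Cov}(b_k,b_l\mid O_u)=\mathbb E\big[b_l\,(\mathbb E[b_k\mid O_u,b_l]-m_k)\mid O_u\big].$$
Lemma 2 with $D=b_l$ therefore gives
$$\frac1K\sum_k\mathbb E\,|\mathrm{Cov}(b_k,b_l\mid O_u)|\le\sqrt\rho.\tag{5}$$
We next show that
$$\frac1K\sum_k|\mathrm{Cov}(m_k^n,m_l^n)|\le3n\sqrt\rho.\tag{6}$$

The system is generated by a vector $\Omega$ with at most $K+N$ independent coordinates. Each user contributes the triple consisting of $b_k$, $z_k$ and its disclosure indicator, and each chip contributes $\omega_\mu$. Let $\Omega'$ have the same law, and mark its functions with primes. Let $\zeta=\pm1$ satisfy $\mathbb E[\zeta\mid\Omega']=(m'_l)^n$.

Apply Marton's inequality to the law of $\Omega'$ given each value of $\zeta$. The mean relative entropy is $I(\Omega';\zeta)\le\ln2$. We obtain a coupling in which $\Omega$ is independent of $\zeta$ and $\mathbb E\,d_H(\Omega,\Omega')\le\sqrt{K+N}$. In this coupling
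$$|\mathrm{Cov}(m_k^n,m_l^n)|=\big|\mathbb E\,\zeta\,[(m'_k)^n-m_k^n]\big|\le n\,\mathbb E|m'_k-m_k|.\tag{7}$$

Let $D$ record both values of each user coordinate at which $\Omega$ and $\Omega'$ differ, and the nearest integer to each $K^3(\omega'_\mu-\omega_\mu)$. Its components can be coded as integers $D_j$ that vanish where the coordinates agree and satisfy $\mathbb E|D_j|\le cK^3$. Bound $H(D_j)$ by the cross-entropy with the law giving mass $1-1/K$ to $0$ and $3/(\pi^2Ki^2)$ to each $i\ne0$. Using $\ln|D_j|\le4\ln K+|D_j|/K^4$, we find
$$H(D)\le c\,(1+\mathbb E\,d_H\cdot\ln K)\le K^{2/3}.$$

From $(O_u,D)$ one recovers $b'-b$ and the primed side information exactly, and each component of $y'$ to within $\sigma K^{-3}$. Moreover
$$|\partial m_k/\partial y_\mu|=\sigma^{-2}\,|\mathrm{Cov}(b_k,(S_0b)_\mu\mid O_u)|\le K/\sigma^2.$$
So there is a function $\hat m_k\in[-1,1]$ of $(O_u,D)$ with $|\hat m_k-m'_k|\le c/K$.

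Put $\tilde m_k=\mathbb E[b_k\mid O_u,D]$. By orthogonality, and because $\Omega$ and $\Omega'$ have the same law,
$$\mathbb E(\tilde m_k-\hat m_k)^2-\mathbb E(\tilde m_k-m_k)^2=\mathbb E(b_k-\hat m_k)^2-\mathbb E(b'_k-m'_k)^2\le4\,\mathbb P(b_k\ne b'_k)+c/K.$$
The right side averages over $k$ to at most $cK^{-1/2}$. Lemma 2 and $\rho\ge2K^{-1/6}$ now give
$$\frac1K\sum_k\mathbb E|m'_k-m_k|\le\sqrt\rho+\sqrt{\rho+cK^{-1/2}}+c/K\le3\sqrt\rho.$$
With (7) this proves (6).

Let $\chi_k$ be the product of $b_k^a$ over a fixed set of $n$ replicas. Then
$$\mathrm{Cov}(\chi_k,\chi_l)=\mathbb E\big(\mathbb E[b_kb_l\mid O_u]^n\big)-\mathbb Em_k^n\,\mathbb Em_l^n,$$
so (5) and (6) give $\sum_{k,l}|\mathrm{Cov}(\chi_k,\chi_l)|\le4r\sqrt\rho\,K^2$. For suitable phases $\phi_k$ of modulus one,
$$\sum_k|\mathrm{Cov}(Z,\chi_k)|=\mathrm{Cov}\Big(Z,\sum_k\phi_k\chi_k\Big)\le2\sqrt r\,\rho^{1/4}K.$$
Finally, $\psi$ is a constant plus a combination of such products, with coefficients whose moduli sum to at most $2^{r/2}$. ∎

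### 3.3. The Information in One Chip

To any fixed accuracy, the information in a chip is determined by finitely many replicas.

**Lemma 4.** *Given $B,\eta>0$ there are $r$, $T\ge1$ and a finite signed measure $\pi$ on $\{t\in\mathbb R^r:\sum_at_a=0,\ \sum_a|t_a|\le T\}$ with the following property. Let $\mathbb EU^2\le B$, let $O$ be any observation, and let $U^1,\dots,U^r$ be replicas of $U$ given $O$. Then*
$$\Big|I(U;U+\sigma\omega_0\mid O)-\int\mathbb E\,e^{\mathrm i\sum_at_aU^a}\,d\pi(t)\Big|\le\eta.$$

*Proof.* Let $q$ be the density of $Y=U+\sigma\omega_0$ given $O$, so that $q\le q_0=(2\pi\sigma^2)^{-1/2}$. The information is $-\mathbb E\ln q(Y)$ minus a constant. By $\ln x\le4x^{1/4}$ and Hölder's inequality with weight $1+y^2$,
$$0\le\mathbb E\ln\frac{\max(q(Y),\epsilon)}{q(Y)}\le4\epsilon^{1/4}\,\mathbb E\!\int q^{3/4}\le c\,\epsilon^{1/4}(1+B+\sigma^2)^{3/4}.$$
Choose $\epsilon$ small, and approximate $\ln\max(q,\epsilon)$ uniformly on $[0,q_0]$ by a polynomial.

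It remains to represent $\mathbb E\,q(Y)^n$. Take $U$ itself as the first replica. The noise density at $x$ is $q_0\,\mathbb E\,e^{\mathrm igx/\sigma}$ with $g$ standard Gaussian. Hence, with independent copies $g_a$,
$$\mathbb E\,q(Y)^n=q_0^n\,\mathbb E\exp\Big(-\tfrac12\Big(\sum_{a=2}^{n+1}g_a\Big)^2+\frac{\mathrm i}\sigma\sum_{a=2}^{n+1}g_a(U^1-U^a)\Big).$$
Restrict the $g_a$ to a large bounded set, and pad $t$ with zeros to a common length. Constants are represented by an atom at $t=0$. ∎

For a new row $\theta$ define
$$J_u(\theta)=I(b;\theta\cdot b+\sigma\omega_0\mid O_u),\qquad X_k=\sum_at_ab_k^a.$$
Lemma 4 reduces $J_u(\theta)$ to the characteristic function $\Phi(\theta)=\mathbb E\,e^{\mathrm i\theta\cdot X}$.

Each $X_k$ is bounded by $T$. Its law is symmetric, because reversing $b$ and $\omega$ reverses the posterior. Each replica is uniform on the cube, so $\mathbb E|h\cdot X|^2\le T^2|h|^2$ for all $h\in\mathbb C^K$. By duality,
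$$\sum_k|\mathbb E\,ZX_k|^2\le T^2\qquad\text{whenever }|Z|\le1.\tag{8}$$

### 3.4. A Sparse Chip with Arbitrary Signs

Fix $\delta>0$. For a set $A$ of users, consider the rows $\theta$ equal to $\pm L^{-1/2}$ on $A$ and zero elsewhere. Let $w(S_0,A)$ be the maximum minus the minimum of $\delta^{-1}\int_0^\delta J_u(\theta)\,du$ over these rows.

**Lemma 5.** *Given $B,\delta,\lambda>0$ there is $p_0>0$ such that the following holds for $p\le p_0$ and every background. If $A$ is uniform among the sets of a given size $d\le BL$, then*
$$\mathbb E\,e^{\lambda L\,w(S_0,A)}\le e^{(B+2)L}.$$

The right side does not depend on $\lambda$, and this will pay for the union over signs.

*Proof.* Note that $K\ge1/p$, so small $p$ forces large $K$. Take $r,T,\pi$ from Lemma 4 with accuracy $1/(3\lambda)$. Put $\Lambda=2\lambda\|\pi\|$, where $\|\pi\|$ is the total variation. We compare $\Phi$ with
$$\Pi(\theta)=\prod_k\mathbb E\,e^{\mathrm i\theta_kX_k}=\prod_k\mathbb E\cos(\theta_kX_k),$$
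which does not depend on the signs of $\theta$. Both functions are $T$-Lipschitz in Euclidean norm, $\Pi$ being the characteristic function of independent centred variables bounded by $T$.

Call $u$ *good* if $\rho(u)\le K^{-1/12}$. Give the random set $A$ uniform signs. We claim that for small $p$, every good $u$ and every $t$ in the support of $\pi$,
$$\mathbb E_\theta\,e^{\Lambda L|\Phi(\theta)-\Pi(\theta)|}\le e^L.\tag{9}$$

Draw the users of $A$ and their signs one at a time, and build a pruned row $\theta'$ starting from zero. At each stage put $Z=e^{\mathrm i\theta'\cdot X}$ and write
$$e^{\pm\mathrm iX_k/\sqrt L}=1\pm\frac{\mathrm iX_k}{\sqrt L}+\frac{T^2}L\psi_\pm(X_k),\qquad|\psi_\pm|\le1.$$
For a parameter $\eta>0$, call $k$ *correlated* if $|\mathbb EZX_k|>\eta/\sqrt L$, or if $T^2|\mathrm{Cov}(Z,\psi_\pm(X_k))|>\eta$ for either sign. By (8) and Lemma 3 there are at most $\kappa K$ correlated users, where
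$$\kappa=T^2p/\eta^2+2^{r+2}T^2K^{-1/48}/\eta.$$
If the next user drawn is correlated, discard it. Otherwise add its entry to $\theta'$.

An accepted entry satisfies $|\mathrm{Cov}(Z,e^{\mathrm i\theta_kX_k})|\le2\eta/L$. It therefore increases $|\Phi(\theta')-\Pi(\theta')|$ by at most $2\eta/L$. If $\ell$ users are discarded in all, then at the end $|\theta-\theta'|=\sqrt{\ell/L}$, and
$$|\Phi(\theta)-\Pi(\theta)|\le2\eta B+2T\sqrt{\ell/L}\le\eta(2B+T)+\frac{T\ell}{\eta L}.$$
When $Bp\le1/2$, each draw is discarded with conditional probability at most $2\kappa$. The left side of (9) is thus at most
$$\exp\Big(L\big[\Lambda\eta(2B+T)+2\kappa B\,e^{\Lambda T/\eta}\big]\Big).$$
Choosing first $\eta$ and then $p_0$ small proves (9).

By (4), the fraction of $u\in[0,\delta]$ that are not good tends to zero uniformly as $K\to\infty$. Since $\Pi$ ignores signs and $|\Phi-\Pi|\le2$, for small $p$ we have
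$$w(S_0,A)\le\frac1\lambda+2\|\pi\|\max_\theta\big\langle\mathbf 1_{\{u\text{ good}\}}|\Phi(\theta)-\Pi(\theta)|\big\rangle.$$
Here the brackets average over uniform $u\in[0,\delta]$ and $t\sim|\pi|/\|\pi\|$. Exponentiate, bound the maximum by the sum over the $2^d$ choices of signs, and apply Jensen's inequality and (9). The result is $e^L2^de^L\le e^{(B+2)L}$. ∎

### 3.5. A Highly Connected Chip with Biased Signs

Now let $\theta$ have independent entries with $|\theta_k|\le L^{-1/2}$, means $f_k$ and variances $s_k\le1/K$. Third order Taylor expansion compares each factor of the characteristic function with its Gaussian counterpart. For $|X_k|\le T$ it gives
$$\Big|\mathbb E_\theta\,e^{\mathrm i\theta\cdot X}-\exp\Big(\mathrm if\cdot X-\tfrac12\sum_ks_kX_k^2\Big)\Big|\le T^3/\sqrt L.\tag{10}$$

Let $V=\mathbb E\,\mathrm{Cov}(b\mid O_u)$ and $\bar V=\mathrm{tr}\,V/K\le1$. A superscript $\circ$ denotes a matrix with its diagonal set to zero.

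**Lemma 6.** *Let $\theta$ be as above with $\mathbb E\theta_k^2=1/K$ for all $k$, and let $\theta^0$ be such a row with mean zero. Given $\eta>0$, if $L$ is large enough and $\rho(u)$ small enough, uniformly in the background and the laws of the rows,*
$$\mathbb EJ_u(\theta)-\mathbb EJ_u(\theta^0)\ge\frac{f^TV^\circ f}{2(\sigma^2+\bar V)}-\frac{|f|^4}{\sigma^4}-\eta.$$

*Proof.* Apply Lemma 4 with $U=\theta\cdot b$, $O=(O_u,\theta)$ and $B=1$. Since $\sum_at_a=0$, we have $\mathbb EX_k^2=|t|^2V_{kk}$. Put
$$s(f)=\sum_ks_kV_{kk}=\bar V-\sum_kf_k^2V_{kk}.$$
Lemma 3, with $Z$ the sign of the deviation, gives
$$\mathbb E\Big|\sum_ks_kX_k^2-|t|^2s(f)\Big|\le2^{r+1}T^2\rho^{1/4}.$$
By (10), $\mathbb E\,e^{\mathrm i\theta\cdot X}$ is then uniformly close to $e^{-|t|^2s(f)/2}\,\mathbb E\,e^{\mathrm if\cdot X}$.

This is the replica characteristic function of $f\cdot b+\sqrt{s(f)}\,g$, with $g$ an unobserved standard Gaussian. A second application of Lemma 4 shows that $\mathbb EJ_u(\theta)$ is within $\eta/2$ of
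$$\tfrac12\ln\big(1+s(f)/\sigma^2\big)+I\big(b;\,f\cdot b+\sqrt{\sigma^2+s(f)}\,\omega_0\mid O_u\big).$$
The same holds for $\theta^0$ with $f=0$. By Taylor's theorem the first term is at least
$$\tfrac12\ln(1+\bar V/\sigma^2)-\frac{\sum_kf_k^2V_{kk}}{2(\sigma^2+\bar V)}-\frac{|f|^4}{4\sigma^4}.$$
By (F3) and $\mathbb E(f\cdot b)^4\le3|f|^4$, the second is at least
$$\frac{f^TVf}{2(\sigma^2+\bar V)}-\frac{3|f|^4}{4\sigma^4}.$$
Adding the two bounds completes the proof. ∎

## 4. Results

### 4.1. Spectral Efficiency at Vanishing Density

**Theorem 1.** *For all $\alpha_0\ge1$ and $\sigma,\epsilon,M>0$ there is $p_0>0$ such that, in each of the three ensembles, whenever $1\le L\le p_0K$,*
$$\mathbb P\big(\nu_{\max}(G)-\nu_{\min}(G)>\epsilon\big)\le e^{-MNL}.$$
*The same bound holds with $I(b;y\mid v)/N$ in place of $\nu$, for each law of the side information in section 3.1.*

*Proof.* By Lemma 1(a), conditioning multiplies probabilities by at most $e^{cNL}$. As $M$ is arbitrary, it suffices to treat the irregular ensemble.

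*Removing heavy chips.* By the Chernoff bound, the weight of $G$ is at most $(M+3)NL$ except with probability $e^{-(M+1)NL}$. Put $\gamma=\frac12\ln(1+B/\sigma^2)$, and let $G'$ be $G$ with all rows of weight above $BL$ set to zero. By (F1) and concavity of the logarithm, a row of weight $d>BL$ carries at most $\gamma d/(BL)$ nats. Every modulation therefore loses between $0$ and $(M+3)\gamma N/B$. Fix $B$ so that this is at most $\epsilon N/2$. Then fix $\delta\in(0,1)$ with $(3\gamma+2\alpha_0+1)\delta\le\epsilon/2$.

*A bound for all modulations at once.* Let $A_\mu$ be the support of row $\mu$ of $G'$. For a modulation $S$ of $G'$ and an ordering of the chips, let $S_{<\mu}$ consist of the rows preceding $\mu$. Define
$$W(S)=\mathbb E_{\rm order}\sum_\mu w(S_{<\mu},A_\mu),$$
where the ordering is uniformly random.

For a fixed ordering, expose the supports successively. They are independent, each is uniform given its size, and each admits at most $2^{BL}$ choices of signs. Lemma 5 applies at every step, whatever the preceding signs. Combining these bounds with Jensen's inequality for the ordering gives
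$$\mathbb E\sum_Se^{\lambda LW(S)}\le e^{(2B+2)NL}.$$
Take $\lambda=(2B+M+3)/\delta^3$. Except with probability $e^{-(M+1)NL}$,
$$W(S)\le\delta^3N\quad\text{for every modulation $S$ of }G'.\tag{11}$$

*Connecting two modulations.* Assume (11). Let $Q_q$ contain each chip independently with probability $q$, and put
$$F(S)=\frac1{\delta^2}\int_{1-\delta}^1dq\int_0^\delta du\;\mathbb E\,I(b;y_{Q_q}\mid v,R_u).$$
By (F1) and (2), $|F(S)-I(b;y\mid v)|\le(\gamma+\alpha_0)\delta N$.

By the chain rule, any change of the signs in row $\mu$ alters $F(S)$ by at most
$$\frac1\delta\int_0^1\mathbb E\,w(S_{Q_q\setminus\mu},A_\mu)\,dq=\frac1\delta\,\mathbb E_{\rm order}\,w(S_{<\mu},A_\mu).$$
The equality follows by ordering the chips according to independent uniform labels. By (11) these bounds sum over $\mu$ to at most $\delta^2N$.

Let $S$ and $S'$ be two modulations. If they differ in at least $\delta N$ rows, one of those rows of $S$ can be replaced by the corresponding row of $S'$ while changing $F$ by at most $\delta$. Since (11) also holds for the new modulation, the step can be repeated. Once fewer than $\delta N$ differing rows remain, replace them at a cost of at most $\gamma$ each. Thus $|F(S)-F(S')|\le(1+\gamma)\delta N$.

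The values of $I(b;y\mid v)$ for $S$ and $S'$ therefore differ by at most $(3\gamma+2\alpha_0+1)\delta N\le\epsilon N/2$. Restoring the heavy chips adds at most $\epsilon N/2$. The total failure probability is at most $2e^{-(M+1)NL}\le e^{-MNL}$. ∎

### 4.2. Bit Error Rate

The bit error rate of the marginal posterior maximiser, given $y$ and $R_u$, is
$$P_b(S,u)=\frac1K\sum_k\mathbb E\,\frac{1-|m_k|}2.$$
Disclosing a bit is equivalent to switching off its user, so $u$ represents a small reduction of the load. The error rate may jump at a phase transition, and we compare the curves in a sense that allows for jumps.

**Theorem 2.** *Fix $\delta>0$ in addition to the parameters of Theorem 1. If $p$ is small enough, then in each ensemble, with probability at least $1-e^{-MNL}$, all modulations $S,S'$ of $G$ satisfy*
$$\frac1\delta\int_0^\delta|P_b(S,u)-P_b(S',u)|\,du\le\epsilon,\qquad\text{and hence}\qquad P_b(S,\delta)\le P_b(S',0)+\epsilon.$$

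Thus the worst modulation matches the best, to within $\epsilon$, once an arbitrarily small fixed fraction of users is switched off.

*Proof.* Here $O_u=(y,R_u)$. Let $v$ give each user, with probability $1-e^{-x}$, a look through a binary symmetric channel of correlation $\tau\in(0,1)$. One such look at a bit of mean $m$ carries information
$$g_\tau(m)=\sum_{n\ge1}\frac{\tau^{2n}(1-m^{2n})}{2n(2n-1)}.$$
Put $\Psi_S(u)=I(b;v\mid O_u)$. The chain rule and data processing give
$$0\le(1-e^{-x})\sum_k\mathbb Eg_\tau(m_k)-\Psi_S(u)=\sum_kI(v_k;v_{<k}\mid O_u)\le e(u)-e(u+x).\tag{12}$$
The last step uses the fact that the looks are a degraded version of a fresh disclosure of duration $x$.

Up to a term independent of $S$, $\Psi_S(u)$ equals $I(b;y\mid v,R_u)-I(b;y\mid R_u)$. Theorem 1 covers both terms, a disclosed user being represented by $z_k=2$. Also $\Psi_S$ is $K$-Lipschitz in $u$, by the derivative identity in Lemma 2. Applying Theorem 1 on a finite grid therefore makes $\sup_{u\le\delta}|\Psi_S-\Psi_{S'}|/K$ arbitrarily small for all $S,S'$ simultaneously.

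Choose $x$ small compared with $\delta$, and then $p$ small. By (3) and (12), the values of $K^{-1}\sum_k\mathbb Eg_\tau(m_k)$ for $S$ and $S'$ are arbitrarily close in $L^1[0,\delta]$.

The constants and the functions $g_\tau$ span a dense subspace of $C[0,1]$. Indeed, a signed measure annihilating them has all even moments zero, by comparison of powers of $\tau$, and so vanishes. Approximating $(1-|m|)/2$ uniformly by a finite combination proves the first claim. Only finitely many applications of Theorem 1 are needed, and these are absorbed by increasing $M$. The second claim follows because $P_b$ is non-increasing in $u$. ∎

### 4.3. Growing Connectivity and Positive Density

**Theorem 3.** *Let $K/N\to\alpha$, $L\to\infty$ and $p\to p_\infty\in[0,1]$. The following hold in each ensemble, for every $\sigma>0$.*

*(a) In probability, $\bar\nu(G)\to\nu_T(1/\sigma^2)$ and $\nu_+(G)\to\nu_T((1-p_\infty)/\sigma^2)$.*

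*(b) If $p_\infty>0$, there is $c_*=c_*(\alpha,\sigma,p_\infty)>0$ such that $\nu_{\max}(G)\ge\nu_T(1/\sigma^2)+c_*$ with probability tending to one.*

Part (a) is a routine extension of the universality results [8, 9]. Part (b) uses the method of conditional expectations, biasing each new chip towards a direction in which the receiver is unusually uncertain.

*Proof.* By Lemma 1(b) it suffices to treat expectations in the irregular ensemble.

(a) Consider a matrix with independent centred entries, bounded by $L^{-1/2}$ and of common variance at most $1/K$. Replace its rows one at a time by Gaussian rows of the same variance. Lemma 4, which allows any observation, and (10) show that each replacement changes the mean information by $o(1)$, uniformly. With (F4) this gives the limit of $\mathbb E\bar\nu$.

For the unmodulated code, subtract $p/\sqrt L$ from every entry. This alters $y$ by a function of $\sum_kb_k$, and so alters the information by at most $\ln(K+1)$. The centred entries have variance $(1-p)/K$. The same replacement, together with (1) and (F4), gives the second limit.

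(b) Write $\nu_T=\nu_T(1/\sigma^2)$, and put
$$g=\alpha I_B\big(1/(\alpha\sigma^2)\big)-\nu_T>0.$$
For large $N$ every row has squared norm at most $2/p_\infty$, so it carries at most $\gamma=\frac12\ln(1+2/(p_\infty\sigma^2))$ nats. Fix $\delta>0$ with
$$\alpha I_B\big((1-\delta)/(\alpha\sigma^2)\big)-\gamma\delta>\nu_T+3g/4.$$
Below, $c_0,c_1,\dots$ are positive constants depending on $\alpha,\sigma,p_\infty$.

*The initial chips.* Give the first $n=\lfloor(1-\delta)N\rfloor$ rows uniform signs. Let $\Gamma_1$ be the Gram matrix of the columns of this block, and $I_1$ the information the block carries. Let $\mathcal E$ be the event that
$$\sum_kI_B\big((\Gamma_1)_{kk}/\sigma^2\big)-\gamma(N-n)\ge N(\nu_T+3g/4),\qquad I_1\le N(\nu_T+g/4),\qquad\|\Gamma_1^\circ\|_F^2\le c_0N.$$
The first condition has probability tending to one, by the law of large numbers. The second has probability bounded below, by Markov's inequality and $\mathbb EI_1\le N(\nu_T+o(1))$. Since $\mathbb E\|\Gamma_1^\circ\|_F^2\le N$, a large $c_0$ ensures $\mathbb P(\mathcal E)\ge c_1$.

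Assume $\mathcal E$. Append any further rows with entries in $\{0,\pm L^{-1/2}\}$, at most $N-n$ in number, and let $u\le\delta'=K^{-1/12}$. Write $\Gamma$ and $V$ for the resulting Gram and error matrices, and $\mathcal I(\Gamma)=I(b;y\mid R_u)$. By (F1), (F2) and (2),
$$-\frac{\mathrm{tr}(V^\circ\Gamma_1^\circ)}{2\sigma^2}\ge\mathcal I(\Gamma-\Gamma_1^\circ)-\mathcal I(\Gamma)\ge\sum_kI_B\Big(\frac{(\Gamma_1)_{kk}}{\sigma^2}\Big)-\delta'K-I_1-\gamma(N-n)\ge\frac{gN}4.\tag{13}$$
The middle step uses $\Gamma-\Gamma_1^\circ\succeq\mathrm{diag}\,\Gamma_1$.

*Choosing the next chip.* Suppose the rows before $j>n$ have been fixed. As background take those rows together with fresh BPSK rows in positions $j+1,\dots,N$. Let $\Xi$ be the average of $\sigma^2V^\circ/(\sigma^2+\bar V)$ over the fresh rows and over $u\in[0,\delta']$. This matrix is symmetric, has zero diagonal and has operator norm at most one. Averaging (13) with the same weights and applying Cauchy–Schwarz gives $\|\Xi\|_F^2\ge c_2K$.

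Let $\zeta$ be a uniform sign vector and $x=\zeta+\Xi\zeta$. Then
$$\mathbb E\,x^T\Xi x=2\,\mathrm{tr}\,\Xi^2+\mathrm{tr}\,\Xi^3\ge c_2K,\qquad\mathbb Ex_k^2\le2,\qquad\mathbb Ex_k^4\le12.$$
Let $x'$ be $x$ with its entries of modulus above $h$ set to zero. The mean of the quadratic form changes by at most $2\,\mathbb E(|x|\,|x-x'|)\le10K/h$. Taking $h=20/c_2$ and rescaling a suitable realisation, we find $a\in[-1,1]^K$ with $a^T\Xi a\ge c_3K$.

Give the occupied positions of row $j$ independent signs with means $\epsilon a_k$. The row then has independent entries of second moment $1/K$, and mean vector $f=\epsilon\sqrt{p/K}\,a$.

Put $F(S)=\frac1{\delta'}\int_0^{\delta'}I(b;y\mid R_u)\,du$. By (4), the average of $\rho$ over $[0,\delta']$ tends to zero uniformly in the background. Lemma 6 thus applies outside a vanishing fraction of the values of $u$, on which all its terms are bounded. Using the biased row in place of a BPSK row therefore raises the conditional mean of $F$ by at least
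$$\frac{\epsilon^2pc_3}{2\sigma^2}-\frac{\epsilon^4}{\sigma^4}-o(1)\ge c_4,$$
for a small fixed $\epsilon$.

*Summing the gains.* On $\mathcal E$ make this choice for $j=n+1,\dots,N$ in turn. Off $\mathcal E$ use BPSK throughout. The pattern keeps the irregular law, since only signs have been biased. The gains telescope, and by (2) and part (a),
$$\mathbb E\,\nu_{\max}(G)\ge\nu_T+\delta c_1c_4-o(1).$$
Take $c_*=\delta c_1c_4/2$. ∎

### 4.4. The Density Criterion

**Corollary.** *Fix $\sigma>0$ and any of the three ensembles. Let $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$ and $1\le L\le K$. The following are equivalent:*

1. *$L/K\to0$;*
2. *$\nu_{\max}(G)-\nu_{\min}(G)\to0$ in probability;*
3. *$\nu_{\max}(G)-\bar\nu(G)\to0$ in probability.*

*If these hold and $L\to\infty$, then both $\nu_{\max}$ and $\nu_{\min}$ converge in probability to Tanaka's value $\nu_T(1/\sigma^2)$.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then $p\to p_\infty>0$ along a subsequence, and Theorem 3 shows that 3 fails. The last statement follows from Theorem 3(a). ∎

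The implication from 1 to 2 also holds at zero noise. By passing to subsequences, assume that $L$ is bounded or tends to infinity. If it is bounded, removing the noise raises $\nu(S)$ by $H(Sb\mid y)/N$. This is at most the entropy of the nearest integer to $\sigma\sqrt L\,\omega_0$, which vanishes with $\sigma$ uniformly in $S$. If $L\to\infty$, the noiseless value lies between the noisy one and $(K/N)\ln2$, and (F4) gives $\nu_T(x)\to\alpha\ln2$ as $x\to\infty$.

## 5. Concluding Remarks

For the three random ensembles, a search over signs can improve the limiting spectral efficiency exactly when the code occupies a positive fraction of the available positions. Short cycles do not mark the boundary. A pattern with $L=N/\ln N$ has them in abundance, and yet the unmodulated code is asymptotically optimal among all its modulations. Some randomness in the pattern is necessary: on disjoint $2\times2$ blocks at zero noise, Hadamard signs convey $2$ bits per block and positive signs $3/2$.

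The results concern quantities per user or per chip, under Bayes-optimal detection. They leave room for signs to affect block error probabilities or mismatched detectors. Theorem 2 does not compare error rates at exactly equal load, and the proofs do not determine the order in $p$ at which the gain from design vanishes.
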